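# Switching Decisions in Look-ahead Bayesian Optimization: The Multilevel Maximizer Has Cost Exponent 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. select the next point in look-ahead Bayesian optimization by telescoping the maximizers of nested sample averages. They conjecture that increments of maximizers decay as fast as increments of acquisition values, which would give error $\varepsilon$ at cost $\varepsilon^{-2}$, up to logarithms. We ask what happens when the best follow-up action switches as the simulated observation varies. One nondegenerate switch disproves the conjecture: with $N$ outer and $M$ inner samples, an increment has variance at least $c/(N\sqrt M)$, whatever the ratio of $N$ to $M$. Antithetic coupling has a transition near $N=\sqrt M$. Above it the same bound holds. Below it, for finitely many well-separated actions, the increment is exactly zero with high probability and fails to correct the bias. Under a first-order bias expansion, we prove that the best cost exponent of the method is $5/2$. With the published sample sizes, both couplings converge more slowly than tuned nested Monte Carlo.

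## 1 Introduction

Bayesian optimization (BO) chooses evaluations of an expensive function by maximizing an acquisition function built from a Gaussian process (GP). A look-ahead acquisition function scores a point by simulating its observation, called a *fantasy*, and then optimizing the following action [2, 3]. When the value of that action must also be simulated, the result is a nested Monte Carlo (MC) problem.

Yang et al. [1] apply multilevel Monte Carlo (MLMC) [4] to this problem in an unusual way. They maximize a fine and a coarse sample average at each level and add up the differences of the *maximizers*. Their main theorem gives mean squared error (MSE) $\varepsilon^2$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$. It rests on their Assumption 3, left as a conjecture, that these differences inherit the variance decay of the acquisition values. On numerical evidence, they also report cost $O(\varepsilon^{-2})$ for antithetic coupling.

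Look-ahead is useful because the second action responds to the first observation, and this response can be discontinuous. A good fantasy may call for another evaluation nearby, and a poor one for a move elsewhere.

**This paper determines what such a switch does to the multilevel maximizer.**

The closest earlier work concerns values and financial risk. For the expected maximum over finitely many actions, Giles and Goda [5] obtain antithetic variance decay of essentially $M^{-3/2}$ despite switches. For the probability that a conditional mean exceeds a threshold, nested MC costs $\varepsilon^{-3}$ [6] and non-adaptive MLMC costs $\varepsilon^{-5/2}$ [7]. Our exponent has the same origin, a discontinuity, which here lies in the gradient. Following Frikha [8], Crépey, Frikha and Louzi [9] telescope stochastic approximations of a quantile and prove an $O(\varepsilon^{-5/2})$ upper bound for that scalar convex problem. Blanchet, Glynn and Pei [10] telescope optimizers of convex problems without nesting. The papers [11, 12] optimize a telescoped objective, which is a different estimator, and [12] shows that its randomized version can be unstable.

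We treat nonconcave objectives in any dimension, with any compact set of second actions. Our lower bounds also cover levels with few outer samples, where the remainder in the usual linearization of a maximizer exceeds the quantity to be estimated. The findings are these.

- (i) A switch forces variance at least $c/(N\sqrt M)$ on increments of maximizers, although increments of values have variance $O(1/(NM))$.
- (ii) Antithetic increments obey the same bound when $N\gg\sqrt M$. When $N\ll\sqrt M$ they can vanish exactly, and then their expectations no longer telescope.
- (iii) The best cost exponent is $5/2$. The upper bound needs a bias expansion, but no margin condition on the inner problem.

Section 2 gives the intuition and the model. Section 3 states a geometric lemma about sample maximizers. Section 4 contains the results, and Section 5 gives GP examples. Formal assumptions and proofs are in the appendices.

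## 2 Bayesian Optimization

### 2.1 Brief overview of intuition and result

Suppose two second actions compete. Each fantasy contributes the larger of two smooth functions of the first point $x$, so its contribution has a convex kink. Inner noise moves the kink by about $M^{-1/2}$. This barely changes the value. However, it changes the slope by a constant amount for a fraction $M^{-1/2}$ of the fantasies, and slopes determine the maximizer. This suggests variance $1/(N\sqrt M)$.

That calculation misses a second effect. A maximizer of an average of $N$ such functions stays at distance at least $c/N$ from every kink. If $N\ll\sqrt M$, the noise is too small to carry a kink across it. Under regular coupling the maximizer instead jumps, occasionally, between neighbouring local maxima, and these jumps give the same lower bound. Under antithetic coupling with finitely many actions, the fine and coarse objectives differ only close to the kinks, so their maximizers coincide.

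### 2.2 Detailed construction

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal A\subset\mathbb R^{d'}$ be compact sets of first and second actions. A standard Gaussian vector $\xi$ drives the fantasy, and an independent variable $\eta$ drives the inner simulation. With total reward $r(x,a,\xi,\eta)$, put

$$Q(x,a,\xi)=\mathbb E_\eta\, r(x,a,\xi,\eta),\qquad \alpha(x)=\mathbb E_\xi\max_{a\in\mathcal A}Q(x,a,\xi),\qquad x^*=\arg\max_{\mathcal X}\alpha .$$

For two-step expected improvement (EI) with incumbent $f^*$,

$$r=\max\{f^*,\,y,\,\mu_1(a)+\sigma_1(a)\eta\}-f^*,\qquad y=\mu(x)+\sigma(x)\xi,$$

where $\mu_1,\sigma_1$ describe the posterior after observing $(x,y)$. Two-step batch EI and three-step EI, as formulated in [1], have the same general form.

Appendix A states three assumptions.

- Assumption 1 asks for a unique interior maximizer and rewards that are Lipschitz and semiconvex.
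- Assumption 2 asks for one *switch*: a fantasy at which exactly two second actions are optimal, with different gradients and different simulated rewards.
- Assumption 3 is a first-order expansion of the inner bias. The variance lower bounds do not use it.

Constants $c,C>0$ may depend on the problem and on fixed exponents, but never on sample sizes or $\varepsilon$. The variance of a vector is the trace of its covariance, and $\|\cdot\|_k$ is the $L^k$ norm.

## 3 Sample Average Approximation

With all $\xi_i$ and $\eta_{ij}$ independent, let $z_{N,M}$ maximize

$$\alpha_{N,M}(x)=\frac1N\sum_{i=1}^N\max_{a\in\mathcal A}\frac1M\sum_{j=1}^M r(x,a,\xi_i,\eta_{ij}).$$

Maximization is exact and global, as in the theory of [1], with ties broken lexicographically. Write $\alpha_M=\mathbb E\alpha_{N,M}$, and let $x_M$ maximize $\alpha_M$.

Let $B_s$ be the closed ball of radius $s$ about $x^*$, and fix $0<\rho\le1$ with $U=B_{4\rho}\subset\mathcal X$. Call $\ell:\mathcal X\to\mathbb R$ *$K$-regular* if $|\ell|\le K$, $\ell$ is $K$-Lipschitz, and $\ell+K|x|^2/2$ is convex on $U$. Maxima and averages preserve this property. We write $\partial_e$ for the one-sided derivative along a unit vector $e$.

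**Lemma 1.** Let $F=N^{-1}\sum_i\ell_i$, where $\ell_i$ is $K_i$-regular. Put $K=N^{-1}\sum_iK_i$, and let $z$ maximize $F$.

(a) For $m\in B_\rho$, we have $|\partial_eF(m)|\le K|z-m|/\rho$.

(b) Let $z\in B_\rho$ and $0<s\le\rho$. If $n$ of the summands satisfy
$$\ell_i(z+se)+\ell_i(z-se)-2\ell_i(z)\ge u-K_is^2,$$
then $nu\le NKs^2$.

Part (a) turns fluctuations of slopes into fluctuations of the maximizer. Part (b) limits the number of kinks near it. The proof is in Appendix B.

## 4 Multilevel Monte Carlo

### 4.1 Multilevel formulation of the maximizer

One level uses $N$ fantasies and $2M$ inner draws for each. Let $Q_i^1(x,a)$ and $Q_i^2(x,a)$ be the average rewards over the two halves of these draws. The fine, regular coarse and antithetic coarse objectives are the averages over $i$ of, respectively,

$$\max_a\tfrac12(Q_i^1+Q_i^2),\qquad \max_aQ_i^1,\qquad \tfrac12\big(\max_aQ_i^1+\max_aQ_i^2\big). \tag{1}$$

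Denote their maximizers by $z_{N,2M}$, $z_{N,M}$ and $z^A_{N,M}$. The two kinds of increment are

$$\Delta_{N,M}=z_{N,2M}-z_{N,M},\qquad \Delta^A_{N,M}=z_{N,2M}-z^A_{N,M}.$$

With independent levels and $M_l=2^lM_0$, the estimator of [1] is

$$x_{\sf ML}=z_{N_0,M_0}+\sum_{l=1}^L\Delta_{N_l,M_{l-1}},\qquad {\sf COST}=\sum_{l=0}^LN_lM_l. \tag{2}$$

Its antithetic version uses $\Delta^A$ instead.

### 4.2 Variance of the increments

**Theorem 1 (Regular coupling).** Under Assumptions 1 and 2 there is $n_0$ such that, for all $N,M\ge n_0$,
$${\sf Var}(\Delta_{N,M})\ge\frac{c}{N\sqrt M}.$$

By (4) below, the corresponding increment of values has variance $O(1/(NM))$ at every $x$. Hence Assumption 3 of [1] fails for every problem covered by Theorem 1.

The antithetic result needs one definition. For finite $\mathcal A$, fix $\kappa>0$ and a ball $B\subset B_\rho$ about $x^*$. Call $\xi$ *$t$-separated* if, whenever $x\in B$ and distinct $a,a'$ are both within $t$ of maximizing $Q(x,\cdot,\xi)$, some unit vector $e$ satisfies
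$$\partial_eQ(x,a,\xi)-\partial_eQ(x,a',\xi)\ge\kappa .$$
Let $\psi(t)$ be the probability that $\xi$ is not $t$-separated.

**Theorem 2 (Antithetic coupling).** Suppose Assumption 1 holds.

(a) Under Assumption 2 there are $n_0$ and $C$ such that, for $M\ge n_0$ and $N\ge C\sqrt M\log M$,
$${\sf Var}(\Delta^A_{N,M})\ge\frac{c}{N\sqrt M}.$$

(b) Let $\mathcal A$ be finite, $0<\theta<1/4$ and $k\ge1$. For $M^\theta\le N\le M^{1/2-\theta}$,
$$\mathbb P(\Delta^A_{N,M}\ne0)\le N\psi\big(M^{(\theta-1)/2}\big)+CM^{-k}.$$

Both theorems are proved in Appendix C.

**Remark 1.** In Example 1 below, part (b) gives $\mathbb E|\Delta^A_{N,M}|=O(M^{-3})$. The intended correction $x_{2M}-x_M$ has order $1/M$, so these levels remove almost none of their share of the bias. Exact telescoping fails because $z^A_{N,M}$ and $z_{N,M}$ have different laws. Rapid variance decay measured with small $N$ and growing $M$ therefore does not certify canonical complexity. The rates in [1] were measured with $N=32$.

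The next bound shows that the rate $M^{-1/2}$ is sharp, up to a factor $M^\theta$, when $N\ge M$.

**Proposition 1.** Under Assumptions 1 and 3, for every $\theta>0$ and all large $N,M$, either increment $\Delta$ satisfies
$$\mathbb E|\Delta-(x_{2M}-x_M)|^2\le C\big(N^{-1}M^{-1/2+\theta}+N^{-3/2+\theta}\big).$$
Moreover, $\mathbb E|z_{N,M}-x^*|^2\le C(N^{-1}+M^{-2})$. Thus nested MC with $N=M^2$ has MSE $O({\sf COST}^{-2/3})$.

### 4.3 Main Result

**Theorem 3.** Suppose Assumptions 1–3 hold, and let $\varepsilon$ be small.

(a) For either coupling and every $\theta>0$, some choice of parameters in (2) gives
$$\mathbb E|x_{\sf ML}-x^*|^2\le\varepsilon^2,\qquad {\sf COST}\le C\varepsilon^{-5/2-\theta}.$$

(b) There is $n_0$ such that every choice with $M_0,N_0,\dots,N_L\ge n_0$ and MSE at most $\varepsilon^2$ has
$${\sf COST}\ge c\,\varepsilon^{-5/2}.$$
For antithetic coupling we assume here that $N_l\ge\sqrt{N_{l-1}}$ for $l\ge1$.

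The last condition only excludes an abrupt collapse of the sample size between adjacent levels. The parameters prescribed in [1] do worse than the optimum.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. As in [1], take $M_l=2^l$, $L=\lceil2\log_2(1/\varepsilon)\rceil$ and $N_l\asymp L\varepsilon^{-2}/M_l$. For small $\varepsilon$,
$$\mathbb E|x_{\sf ML}-x^*|^2\ge\begin{cases}c\,{\sf COST}^{-1/2}&\text{(regular)},\\ c\,{\sf COST}^{-2/3}(\log{\sf COST})^{1/3}&\text{(antithetic)}.\end{cases}$$

If Assumption 3 also holds, both versions are asymptotically worse than nested MC with $N=M^2$. Appendix D proves Proposition 1, Theorem 3 and Corollary 1. These asymptotic statements are compatible with the gains that [1] observes at moderate accuracy.

## 5 Examples

The claims in this section are proved in Appendix E. We first show that ties are unavoidable in a standard setting, although this alone does not establish their nondegeneracy.

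**Proposition 2.** Consider two-step EI on $[0,1]$ with a squared-exponential kernel, a continuous mean, and noise-free data that include an interior point. For every unobserved $x\in(0,1)$, some fantasy has two optimal second points, one positively and one negatively correlated with $f(x)$.

Both examples use two-step EI with $f^*=0$. They contain candidates $a_\pm$ with independent values
$$Y_-\sim N(0,1),\qquad Y_+\sim N(\mu_+,36),$$
where $\mu_+<0$ solves $\mathbb E(Y_+-1)_+=\mathbb E(Y_--1)_+$. The safer candidate is the better of the two when $y<1$, and the riskier one when $y>1$.

**Example 1 (Wiener prior).** Let $f$ be a two-sided Brownian motion plus a mean $\mu$. Observe $f(0)=f(-4)=0$, with $\mu$ also zero at these points. Take $\mathcal X=[1,3]$ and $\mathcal A=\{a_-,a_+\}=\{-2,-40\}$, with $\mu(a_-)=0$ and $\mu(a_+)=\mu_+$. For the smooth mean on $\mathcal X$ defined by (9), Assumptions 1–3 hold and $\psi(t)=O(t^{10})$. All results of Section 4 apply.

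**Example 2 (One domain for both steps).** Take $\mathcal X=\mathcal A=[-3,3]\cup\{a_-,a_+\}$, with $a_\pm=\pm4$. Independently of $Y_\pm$, let
$$f(x)=1+6\xi+\lambda(x\xi-x^2/2),\qquad x\in[-3,3].$$
For small $\lambda>0$, Assumptions 1 and 2 hold. The conjecture of [1] therefore also fails when both steps range over the same domain.

## 6 Future Directions

Our lower bounds concern the estimator (2) and leave room for other algorithms. In risk estimation, the exponent $5/2$ has been reduced by adaptive inner sampling [7, 13], extrapolation weights [14] and preintegration [15]. These are natural modifications to try for maximizers. For (2) itself, we have not removed the factor $\varepsilon^{-\theta}$, described the window $N\asymp\sqrt M$, or determined the antithetic variance below that window for continuous second actions.

## Appendix A. Assumptions and discussion

**Assumption 1 (Regularity).** The maximizer $x^*$ is unique, and $U=B_{4\rho}\subset\mathcal X$. The reward is continuous in $\xi$. There is $\Gamma(\xi,\eta)\ge1$, with $\mathbb E_\eta\Gamma^k\le C_k(1+|\xi|)^k$ for every $k$, such that $r$ is $\Gamma$-Lipschitz in $(x,a)$ and $\Gamma$-regular in $x$.

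For EI and batch EI, the conditions on $r$ hold when the means and Cholesky factors in the reparameterization are $C^2$. This is the case for a smooth mean and kernel with a nugget.

**Assumption 2 (Switch).** For some $\xi^*$, the function $Q(x^*,\cdot,\xi^*)$ has exactly two maximizers $a_+$ and $a_-$, and:

1. $\nabla_xQ$ and $\nabla_\xi Q$ exist and are continuous near the two points $(x^*,a_\pm,\xi^*)$;
2. each of these gradients takes different values at the two points;
3. $r(x^*,a_+,\xi^*,\eta)-r(x^*,a_-,\xi^*,\eta)$ has positive variance.

**Assumption 3 (Bias).** The Hessian of $\alpha$ is Lipschitz on $U$, and $H=-\nabla^2\alpha(x^*)$ is positive definite. For large $M$, $\alpha_M$ is differentiable on $U$, and $w_M=\nabla\alpha_M-\nabla\alpha$ satisfies
$$Mw_M(x^*)\to b\ne0,\qquad \operatorname{Lip}_U(w_M)\le CM^{-1/3}.$$

This is the counterpart of the weak-error hypotheses used for quantiles in [9].

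We use a standard bound [16, Theorems 2.7.11, 2.14.2 and 2.14.5]. Let $\bar X$ average $n$ independent copies of a random function on a compact Euclidean set, whose absolute value and Lipschitz constant are at most $\Gamma$. For $k\ge2$ and any set $S$ of diameter $\delta$,

$$\big\|\sup|\bar X-\mathbb E\bar X|\big\|_k\le C_k\|\Gamma\|_kn^{-1/2},\qquad \mathbb E\operatorname{osc}_S(\bar X-\mathbb E\bar X)\le C\delta\|\Gamma\|_2n^{-1/2}. \tag{3}$$

In particular, for $\nu=1,2$,

$$\Big\|\sup_{x,a}|Q_i^\nu(x,a)-Q(x,a,\xi_i)|\Big\|_k\le C_kM^{-1/2},\qquad \sup|\alpha_M-\alpha|\le CM^{-1/2}. \tag{4}$$

The summands in (1) are $K_i$-regular with $K_i=M^{-1}\sum_{j\le2M}\Gamma(\xi_i,\eta_{ij})$. Let $K$ be the average of the $K_i$, and put $\bar K=2\mathbb E\Gamma+2$. Apply (3) to the outer average and use uniqueness of $x^*$. For each objective $F$ in (1), each ball $B$ about $x^*$ and all large $M$, this gives

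$$\mathbb P(\text{some maximizer of }F\text{ is outside }B)+\mathbb P(K>\bar K-1)\le C_kN^{-k}. \tag{5}$$

## Appendix B. Proof of Lemma 1

(a) Put $s=|z-m|$. If $s\ge\rho$, use the Lipschitz bound. Otherwise $z$ is interior to $U$. A semiconvex function has zero gradient at an interior maximizer. This settles the case $s=0$ and gives $F(m)\ge F(z)-Ks^2/2$. Semiconvexity also gives
$$F(z)\ge F(m\pm se)\ge F(m)\pm s\,\partial_eF(m)-Ks^2/2 .$$
Hence $|\partial_eF(m)|\le Ks$.

(b) The second differences of the summands have nonpositive sum, because $z$ is a maximizer. Each is at least $-K_is^2$, and $n$ of them exceed this bound by at least $u$. ∎

## Appendix C. Proof of Theorems 1 and 2

### C.1 Local structure near the switch

Let $e$ be the direction and $J$ the length of $\nabla_xQ(x^*,a_+,\xi^*)-\nabla_xQ(x^*,a_-,\xi^*)$. Put $p_\pm=\partial_eQ(x^*,a_\pm,\xi^*)$, so that $p_+-p_-=J$.

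We choose three small radii $\delta_0,\delta,\delta'<\rho$, in that order, with $2\delta\le\delta_0$ and $4\delta'\le\delta$. Define
$$A_\pm=\{a\in\mathcal A:|a-a_\pm|\le\delta_0\},\qquad \Xi=\{|\xi-\xi^*|\le\delta\},\qquad g(x,\xi)=\max_{A_+}Q-\max_{A_-}Q .$$
The radii can be chosen to give the following properties.

- On $B_{2\delta}\times A_\pm\times\Xi$, we have $|\partial_eQ-p_\pm|\le J/20$. Both gradients of $Q$ are bounded there by $\Lambda/2$, with $\Lambda$ independent of the radii.
- On $B_\delta\times\Xi$, actions outside $A_+\cup A_-$ are suboptimal by a fixed positive amount.
- There are balls $\Xi_\pm\subset\Xi$ of equal radius with $\pm g\ge c_1>0$ on $B_{\delta'}\times\Xi_\pm$.

The first two follow from continuity and compactness. For the third, $g(x^*,\cdot)$ vanishes at $\xi^*$ and increases strictly along the difference of the two $\xi$-gradients.

Set $R=\lceil\Lambda\rceil+14$. A *unit interval* will mean an interval $[j,j+1]\subset[-R,R]$ with $j$ an integer. If $\Psi$ is $\Lambda$-Lipschitz on $\Xi$ and $\pm\Psi\ge c_1$ on $\Xi_\pm$, then for large $M$ and every unit interval $I$,

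$$\mathbb P\big(\xi\in\Xi,\ \sqrt M\,\Psi(\xi)\in I\big)\ge cM^{-1/2}. \tag{6}$$

Indeed, on each segment joining the two balls parallel to their line of centres, the event occupies length at least $1/(\Lambda\sqrt M)$. The Gaussian density is bounded below on $\Xi$, so Fubini's theorem gives (6).

Consider one fantasy with its $2M$ draws, which we call a *sample*. Suppressing its index where possible, put
$$W^\nu=\sqrt M(Q^\nu-Q),\qquad \zeta^\nu=W^\nu(x^*,a_+)-W^\nu(x^*,a_-),\qquad \zeta=\tfrac12(\zeta^1-\zeta^2).$$
For a constant $K_*$ fixed below, call the sample *tame* if $\xi\in\Xi$, $K_i\le K_*$, $|\zeta^1+\zeta^2|\le2$, and, for $\nu=1,2$,
$$\sup|W^\nu|\le M^{1/4},\qquad |W^\nu-W^\nu(x^*,a_\pm)|\le1\ \text{ on }B_\delta\times A_\pm .$$
Write $h^\nu_\pm=\max_{A_\pm}Q^\nu$ and $g^\nu=h^\nu_+-h^\nu_-$. For large $M$, a tame sample has three properties on $B_\delta$.

- **(T1)** $\max_{\mathcal A}Q^\nu=\max\{h_+^\nu,h_-^\nu\}$.
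- **(T2)** Difference quotients of $h_\pm^\nu$ along $e$ are within $J/10$ of $p_\pm$.
- **(T3)** $|\sqrt M(g^1-g)-\zeta|\le3$ and $|\sqrt M(g^2-g)+\zeta|\le3$.

Properties (T1) and (T3) are immediate. For (T2), take $s=M^{-1/8}$. By semiconvexity, $\partial_eQ^\nu$ lies between its backward and forward difference quotients of step $s$, up to $K_*s/2$. These quotients differ from those of $Q$ by at most $2M^{-1/8}$. The resulting slope bounds pass to maxima over $A_\pm$.

### C.2 Random exchanges between the halves

Use independent fair signs $\omega_{ij}$ to decide whether to exchange $\eta_{ij}$ and $\eta_{i,j+M}$ before forming the halves. This preserves the law of the samples. Let $\mathcal F$ be generated by the fantasies and the original draws. The fine objective, each $K_i$, and each $\zeta^1+\zeta^2$ are $\mathcal F$-measurable.

Call a sample *good* if
$$\mathbb P(\text{tame},\ \zeta\in I\mid\mathcal F)\ge\gamma\quad\text{for every unit interval }I .$$
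This depends only on its own fantasy and original draws.

**Lemma 2.** One can choose $\gamma>0$, $K_*$ and $\delta_0$ so that $\mathbb P(\text{good}\mid\xi)\ge c$ for all $\xi\in\Xi$ and all large $M$.

*Proof.* Let $Y_j=r(x^*,a_+,\xi,\eta_j)-r(x^*,a_-,\xi,\eta_j)$. Uniformly for $\xi$ near $\xi^*$, these variables have bounded moments and variance bounded away from zero. We have
$$\zeta=\frac1{2\sqrt M}\sum_{j\le M}\omega_j(Y_j-Y_{j+M}).$$
By Chebyshev's inequality, with probability tending to one uniformly in $\xi$, the conditional variance of this sum lies between two positive constants, and the third absolute moments of its terms sum to $O(M^{-1/2})$. On that event the Berry–Esseen theorem gives $\mathbb P(\zeta\in I\mid\mathcal F)\ge2\gamma$ for every $I$, with a fixed $\gamma>0$. The same theorem gives $\mathbb P(|\zeta^1+\zeta^2|\le2\mid\xi)\ge3c$.

Neither $c$ nor $\gamma$ depends on $K_*$ or $\delta_0$. By (3), the remaining requirements for tameness fail with probability at most $C(K_*^{-1}+\delta_0+M^{-1/4})$. Make this at most $c\gamma$. By Markov's inequality, their failure probability given $\mathcal F$ exceeds $\gamma$ with probability at most $c$. Intersecting the three events proves the lemma. ∎

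Let $F=N^{-1}\sum_i\ell_i$ be either coarse objective, $z$ its maximizer, and $m=\mathbb E[z\mid\mathcal F]$. Let $\mathcal G=\{m\in B_{\delta/2},\ K\le\bar K\}$, an $\mathcal F$-measurable event. On $\mathcal G$, let $T$ count the good samples for which $t_i=\sqrt M\,g(m,\xi_i)$ satisfies
$$|t_i|\le R-5\quad\text{(regular)},\qquad 5\le t_i\le R-5\quad\text{(antithetic)}.$$
Set $T=0$ off $\mathcal G$.

Each counted sample has ${\sf Var}(\partial_e\ell_i(m)\mid\mathcal F)\ge c$. In the regular case, (T1)–(T3) show that tame outcomes with $\zeta\in[R-1,R]$ have slope within $J/10$ of $p_+$. Those with $\zeta\in[-R,1-R]$ have slope within $J/10$ of $p_-$. In the antithetic case, the intervals $[0,1]$ and $[R-1,R]$ give slopes within $J/10$ of $p_+$ and $(p_++p_-)/2$, respectively. Each of these outcomes has conditional probability at least $\gamma$.

Given $\mathcal F$, the fine maximizer is fixed and the summands $\ell_i$ are independent. For the corresponding increment $\Delta$, Lemma 1(a) therefore gives

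$${\sf Var}(\Delta)\ge\mathbb E|z-m|^2\ge c\,\mathbb E\big[\mathbf 1_{\mathcal G}{\sf Var}(\partial_eF(m)\mid\mathcal F)\big]\ge\frac{c\,\mathbb ET}{N^2}. \tag{7}$$

### C.3 Proof of Theorem 2(a)

Cover $B_{\delta'}$ by a net of $O(M^{d/2})$ of its points, with mesh $1/(\Lambda\sqrt M)$. At a net point $x$, count the good samples with $\sqrt M\,g(x,\xi_i)\in[6,7]$. By (6) and Lemma 2, this count is binomial with mean at least $cN/\sqrt M$. If $N\ge C\sqrt M\log M$, Chernoff's bound shows that, with probability at least $3/4$, every count is at least half its mean.

By (5), $\mathbb E|m-x^*|\le\mathbb E|z-x^*|\to0$ as $N,M\to\infty$. Thus $m\in B_{\delta'}$ and $K\le\bar K$ with probability at least $3/4$. When both events hold, the samples counted at the net point nearest to $m$ have $t_i\in[5,8]$. Hence $\mathbb ET\ge cN/\sqrt M$, and (7) finishes the proof. ∎

### C.4 Proof of Theorem 1

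For small $N$ the count $T$ may vanish, so we must also detect jumps. Draw a second, independent array of signs, and mark the resulting quantities with primes. Call sample $i$ *discordant* if:

- it is good, and tame under both arrays, with $|\zeta_i|,|\zeta_i'|\le6$;
- $z,z'\in B_{\delta'}$ and $K\le\bar K$;
- $g_i^1(z)$ and $(g_i^1)'(z')$ have strictly opposite signs.

Let $D$ be the number of discordant samples.

*Step 1: $\mathbb ED\ge cN/\sqrt M$.* Fix $i$, and condition on the other samples and their signs. Put $S=\sum_{j\ne i}\ell_j$, and define $S'$ likewise. By (3)–(5), for large $N,M$ the following holds with probability at least $1/2$. The functions $S/N$ and $S'/N$ are so close to $\alpha$, and $\sum_{j\ne i}K_j$ is so small, that the second requirement holds whenever $K_i\le K_*$. Work on this event.

Define
$$\Psi(\xi)=\max_{B_{\delta'}\times A_+}\big[S(x)+Q(x,a,\xi)\big]-\max_{B_{\delta'}\times A_-}\big[S(x)+Q(x,a,\xi)\big],$$
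and define $\Psi'$ using $S'$. The function $\Psi$ is $\Lambda$-Lipschitz. It lies between the minimum and maximum of $g(\cdot,\xi)$ on $B_{\delta'}$. By (6), $\sqrt M\,\Psi(\xi_i)\in[0,1]$ with probability at least $c/\sqrt M$.

For a tame sample, replacing $Q$ by $Q_i^1$ changes $\sqrt M\,\Psi(\xi_i)$ by $\zeta_i$, up to an error of at most $3$. If the result is nonzero, its sign is that of $g_i^1(z)$, because $z\in B_{\delta'}$ maximizes $S+\max\{h_+^1,h_-^1\}$. The same holds with primes.

If $\Psi'(\xi_i)\ge0$, ask for tame outcomes with $\zeta_i'\in[5,6]$ and $\zeta_i\in[-6,-5]$. Otherwise interchange these intervals. Either choice makes a good sample discordant. Given $\xi_i$, this happens with probability at least $c\gamma^2$, by Lemma 2. Summing over $i$ proves Step 1.

*Step 2: $D\le T+CN^2\tau^2$, where $\tau=|z-m|+|z'-m|$.* Suppose $D>0$. By (T3), both estimated gaps of a discordant sample are within $9/\sqrt M$ of $g(\cdot,\xi_i)$.

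If $\tau\le M^{-1/2}$, then $\mathcal G$ holds. The opposite signs give $|t_i|\le9+\Lambda\le R-5$, so $D\le T$.

If $\tau>M^{-1/2}$, the opposite signs give $|g_i^1(z)|\le u$, where $u=(18+\Lambda)\tau$. Take $s=5u/(2J)$, and first suppose $s\le\delta/2$. Bound $\ell_i$ from below by $h_+^1$ at $z+se$ and by $h_-^1$ at $z-se$. Then (T2) gives
$$\ell_i(z+se)+\ell_i(z-se)-2\ell_i(z)\ge\tfrac45Js-u=u .$$
Lemma 1(b) yields $D\le CN\tau$. If instead $s>\delta/2$, the same bound follows from $D\le N$. Since $D$ is an integer, $D\le D^2\le CN^2\tau^2$.

Combining the two steps with (7),
$$\frac{cN}{\sqrt M}\le\mathbb ET+CN^2\,\mathbb E|z-m|^2\le CN^2\,{\sf Var}(\Delta_{N,M}).\qquad ∎$$

### C.5 Proof of Theorem 2(b)

Put $t=M^{(\theta-1)/2}$, and let $F$ be the antithetic objective. Enlarge $K_i$ by $\mathbb E_\eta\Gamma(\xi_i,\eta)$, so that $Q(\cdot,a,\xi_i)$ is also $K_i$-regular. By (3)–(5) and Markov's inequality, outside an event of probability $N\psi(t)+CM^{-k}$:

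- every $\xi_i$ is $t$-separated;
- every $Q_i^\nu$ is uniformly within $t/2$ of $Q(\cdot,\cdot,\xi_i)$;
- $K\le C$, and all maximizers of $F$ lie in $B$.

Let $z$ be any such maximizer. Suppose $a$ maximizes $Q_i^1(z,\cdot)$ and $a'\ne a$ maximizes $Q_i^2(z,\cdot)$. Both are within $t$ of optimal for $Q$, so separation supplies a direction $e$. Bound $\ell_i$ from below using $a$ at $z+se$ and $a'$ at $z-se$. Semiconvexity gives
$$\ell_i(z+se)+\ell_i(z-se)-2\ell_i(z)\ge\kappa s-2t-K_is^2 .$$
With $s=3t/\kappa$, Lemma 1(b) gives $Nt\ge c$. This is impossible for large $M$, because $Nt\le M^{-\theta/2}$.

Thus the two halves of every sample choose the same action at $z$, and the fine objective equals $F$ there. The fine objective is at most $F$ everywhere. The two objectives therefore have the same set of maximizers. ∎

## Appendix D. Proof of the complexity results

Under Assumption 3, we may shrink $U$ so that the functions $\alpha_M$ are uniformly strongly concave on $U$ for large $M$. By (4), $x_M\to x^*$. Expanding the gradient gives

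$$M(x_M-x^*)\to H^{-1}b,\qquad \nabla\alpha_M(x)=-H(x-x_M)+O\big(|x-x_M|^2+M^{-1/3}|x-x_M|\big). \tag{8}$$

At a fixed interior point of $U$, each summand $\ell$ in (1) is almost surely differentiable, and $\mathbb E\nabla\ell=\nabla\mathbb E\ell$. Indeed, $\partial_e\ell+\partial_{-e}\ell$ is nonnegative with mean zero for each coordinate direction.

The next lemma replaces a margin condition.

**Lemma 3.** Let $\ell,\tilde\ell$ be random $K$-regular functions with differentiable means, where $\|K\|_k\le C_k$ for all $k$. Suppose $\nabla\mathbb E\ell$ is $C$-Lipschitz on $U$. Let $x,\tilde x\in B_\rho$ satisfy $|x-\tilde x|\le u$, and suppose $\Omega=\sup|\ell-\tilde\ell|$ satisfies $\|\Omega\|_k\le C_ku$ for all $k$. Then, for $0<\theta<1$,
$$\mathbb E|\nabla\tilde\ell(\tilde x)-\nabla\ell(x)|^2\le Cu^{1-\theta}.$$

*Proof.* We may assume $u$ is small. The function
$$\varphi(v)=\ell(x+v)-\ell(x)-\nabla\ell(x)\cdot v+K|v|^2/2$$
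is convex and nonnegative, with $\mathbb E\varphi(v)\le C|v|^2$. Its maximum $\Phi(s)$ over $[-2s,2s]^d$ is attained at a vertex. Hence $\mathbb E\Phi(s)\le Cs^2$ for small $s$.

Put $G=\nabla\tilde\ell(\tilde x)-\nabla\ell(x)$. For small $s\ge u$ and any unit vector $e$,
$$se\cdot\nabla\tilde\ell(\tilde x)\le\ell(\tilde x+se)-\ell(\tilde x)+2\Omega+Ks^2/2\le se\cdot\nabla\ell(x)+\Phi(s)+2\Omega+Ks^2 .$$
Thus $|G|\le\Phi(s)/s+2\Omega/s+Ks$.

Let $\mathcal E=\{K\le u^{-\theta},\ \Omega\le u^{1-\theta}\}$. Its complement has probability $O(u^k)$ for every $k$, and contributes $O(u)$ to $\mathbb E|G|^2$. On $\mathcal E$, we have $|G|\le2u^{-\theta}$.

For $6u^{1/2-\theta}\le t\le2u^{-\theta}$, choose $s=8u^{1-\theta}/t$, which lies in $[4u,2\sqrt u]$. On $\mathcal E$, both $2\Omega/s$ and $Ks$ are at most $t/4$. Therefore
$$\mathbb P(|G|>t,\ \mathcal E)\le\mathbb P(\Phi(s)\ge st/2)\le Cu^{1-\theta}/t^2 .$$
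Integration gives $\mathbb E|G|^2\le Cu^{1-2\theta}+Cu^{1-\theta}\log(1/u)$. Replace $\theta$ by $\theta/2$. ∎

We also need a Bahadur-type representation that is uniform in $M$. For a fixed convex criterion, compare [17].

**Lemma 4.** Let $F$ be either coarse objective in (1), with maximizer $z$. Under Assumptions 1 and 3, for every $\theta>0$ and large $N,M$,
$$z=x_M+H^{-1}\nabla F(x_M)+\mathcal R,\qquad \|\mathcal R\|_2\le C\big(N^{-1/2}M^{-1/3}+N^{-3/4+\theta}\big).$$
The same holds for the fine objective with $2M$ in place of $M$.

*Proof.* Take $\theta$ small and put $u=N^{-1/2+\theta}$. Choose a grid in $B_\rho$ of spacing $1/N$, which has $O(N^d)$ points. For independent copies of a centred vector $X$ and $k\ge2$, Rosenthal's inequality states that
$$\Big\|N^{-1}\sum_iX_i\Big\|_k\le C_k\big(N^{-1/2}\|X\|_2+N^{-1+1/k}\|X\|_k\big).$$
Use this with large $k$, a union bound, (5), and Lemma 3 with $\tilde\ell=\ell$. For any fixed $C'$, outside an event of probability $O(N^{-4})$:

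- $z\in B_{\rho/2}$ and $K\le\bar K$;
- $|\nabla F(m)-\nabla\alpha_M(m)|\le u$ at every grid point $m$;
- $|\nabla F(m)-\nabla\alpha_M(m)-\nabla F(x_M)|\le N^{-3/4+2\theta}$ at every grid point within $C'u$ of $x_M$.

Let $m$ be the grid point nearest to $z$. Lemma 1(a) gives $|\nabla F(m)|\le C/N$. The second property and strong concavity then give $|m-x_M|\le C'u$, for a suitable $C'$. The third property and (8) yield
$$H(z-x_M)=\nabla F(x_M)+O\big(N^{-3/4+2\theta}+M^{-1/3}|z-x_M|\big).$$
For large $M$, it follows that $|z-x_M|\le C|\nabla F(x_M)|+CN^{-3/4+2\theta}$. Substitute this bound and use $\|\nabla F(x_M)\|_4\le CN^{-1/2}$. The exceptional event contributes $O(1/N)$ to $\|\mathcal R\|_2$. Finally, replace $\theta$ by $\theta/2$. ∎

**Proof of Proposition 1.** Subtract the fine and coarse representations. The linear term is an average of $N$ independent centred vectors. By (4), (8) and Lemma 3 with $u=M^{-1/2}$, each has second moment $O(M^{-1/2+\theta})$. Adding the remainders proves the first claim. The second follows from Lemma 4 and (8). ∎

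**Proof of Theorem 3(a).** Take $\theta$ small and fix a large $M_0$. Let $L$ be minimal with $M_L\ge1/\varepsilon$, and set
$$N_l=\lceil\varepsilon^{-2-\theta}M_l^{-1/2}\rceil .$$
Then $N_l\ge M_l$, and the cost is $O(\varepsilon^{-5/2-\theta})$. Apply Proposition 1 with exponent $\theta/2$, and Lemma 4 at level zero. Each level differs from its deterministic target by $O(\varepsilon^{1+\theta/4})$ in $L^2$. There are $O(\log(1/\varepsilon))$ levels, and their targets sum to $x_{M_L}=x^*+O(\varepsilon)$. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

**Proof of Theorem 3(b).** By independence, every level has variance at most $\varepsilon^2$.

For large $M$, a tame sample with $\xi\in\Xi_\pm$ has slope at $x_M$ within $J/10$ of $p_\pm$. Both events have probability bounded below, by Lemma 2. Thus Lemma 4 gives ${\sf Var}(z_{N,M})\ge c/N$ for large $N,M$, and hence $N_0\ge c\varepsilon^{-2}$.

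We claim that
$$N_l\ge c\,\varepsilon^{-2}M_l^{-1/2}\qquad\text{if }l=0\text{ or }M_l\le2/\varepsilon .$$
For regular coupling, this follows from Theorem 1. For antithetic coupling, use induction. The claim at level $l-1$ gives $N_l\ge\sqrt{N_{l-1}}\ge c\varepsilon^{-3/4}$. For small $\varepsilon$ this exceeds $C\sqrt{M_l}\log M_l$. Theorem 2(a) then gives the claim at level $l$, with a constant independent of $l$.

If $M_L\ge1/\varepsilon$, the first level with $M_l\ge1/\varepsilon$ already costs at least $c\varepsilon^{-5/2}$. Otherwise the claim holds at every level. The linear terms in Lemma 4 have mean zero, so that lemma with $\theta=1/20$ gives
$$|\mathbb Ex_{\sf ML}-x_{M_L}|\le C\sum_{l=0}^L\big(\varepsilon M_l^{-1/12}+\varepsilon^{21/20}\big)\le C\varepsilon .$$
Since $|\mathbb Ex_{\sf ML}-x^*|\le\varepsilon$, (8) forces $M_L\ge c/\varepsilon$. The last level then costs at least $c\varepsilon^{-5/2}$. ∎

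**Proof of Corollary 1.** Here ${\sf COST}\asymp L^2\varepsilon^{-2}$, and the MSE is at least the variance of any one level. For regular coupling, the last level has $N_L\asymp L$ and $M_L\asymp\varepsilon^{-2}$. Theorem 1 gives variance at least $c\varepsilon/L$.

For antithetic coupling, choose $M_l$ within a factor two of $c_2\varepsilon^{-4/3}$. For small fixed $c_2$, Theorem 2(a) applies and gives variance at least $c\varepsilon^{4/3}/L$. These are the stated bounds. ∎

## Appendix E. Verification of the examples

### E.1 Proof of Proposition 2

Let $\Sigma$ be the posterior covariance, and put $v(a)=\Sigma(a,x)/\Sigma(x,x)$. The squared-exponential kernel is strictly totally positive: its determinant on any two increasing lists of points is positive [18]. By the Schur complement formula, $\Sigma(a,x)$ is a ratio of such determinants, up to the signs of the sorting permutations. Hence $v$ vanishes exactly at the data points and changes sign at each.

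As $\xi\to-\infty$, the second-step EI stays bounded on $\{v\ge0\}$ and diverges at any point with $v<0$. As $\xi\to+\infty$, it is $O(e^{-c\xi^2})$ uniformly on $\{v\le0\}$.

Now fix $a=x+h$, with $h\ne0$ small and $hv'(x)\ge0$. Then $v(a)>0$, $(1-v(a))_+=O(h^2)$ and $\sigma_1(a)\asymp|h|$. The EI at $a$ is therefore at least $\exp(-Ch^2\xi^2-O(\xi))$, which eventually exceeds the preceding bound.

By continuity, the maxima over $\{v\ge0\}$ and $\{v\le0\}$ agree for some $\xi$. Their common value is positive, while EI vanishes where $v=0$. ∎

### E.2 Example 1

By the Markov property, $y=\mu(x)+\sqrt x\,\xi$, $Y_-$ and $Y_+$ are independent, with the stated variances. Put
$$G(u)=\mathbb E(Y_+-u)_+-\mathbb E(Y_--u)_+ .$$
Its derivative $\mathbb P(Y_->u)-\mathbb P(Y_+>u)$ changes sign once, from positive to negative, and $G(\infty)=0$. So $1$ is its only zero, and $G'(1)>0$. The gap between the two actions is $g(y)=G(y_+)$. Gaussian tails give $g(y)\ge e^{-y^2/70}$ for large $y$.

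Let
$$V(y)=\max_\pm\mathbb E\max\{0,y,Y_\pm\},\qquad \bar V(u,s)=\mathbb EV(u+s\xi).$$
The function $V$ is convex, nondecreasing and not affine. Thus $\bar V$ is smooth for $s>0$, with $\bar V_u,\bar V_s>0$, and $\bar V(\cdot,s)$ has range $(V(0),\infty)$. For $0<c_0<\bar V(1,\sqrt2)-V(0)$, define $\mu$ on $[1,3]$ by

$$\bar V(\mu(x),\sqrt x)=\bar V(1,\sqrt2)-c_0(x-2)^2. \tag{9}$$

Then $\alpha$ is a concave parabola with $x^*=2$. The mean is smooth, with $\mu(2)=1$ and $\mu'(2)<0$. Assumption 1 holds with $\Gamma=C(1+|\xi|+|\eta|)$. Assumption 2 holds at $\xi^*=0$: the gradient differences are $G'(1)\mu'(2)$ and $\sqrt2\,G'(1)$, and the simulated rewards are not almost surely equal.

For Assumption 3, let $\hat g(y)$ be the $M$-sample estimate of the gap, and let $p_x$ be the density of $y$. Then
$$\alpha_M(x)-\alpha(x)=\int d_M(y)\,p_x(y)\,dy,\qquad d_M=\mathbb E(\hat g)_+-g_+ .$$
Second and fourth moments give
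$$0\le d_M\le\mathbb E\big(|\hat g-g|-|g|\big)_+\le C\min\{M^{-1/2},\,M^{-2}|g|^{-3}\}.$$
Let $\varphi$ be the first or second $x$-derivative of $p_x$. The region $|y-1|\ge1$ contributes $O(M^{-2})$ to $\int d_M\varphi$, uniformly in $x$, because $3/70<1/6$.

In the remaining region, substitute $y=1+s/\sqrt M$. Then $\sqrt M\,d_M$ is bounded by $C\min\{1,|s|^{-3}\}$. By the central limit theorem and uniform integrability, it converges to a positive function of $s$. Hence $M\int d_M\varphi$ is bounded uniformly in $x$ and tends to $c_3\varphi(1)$, with $c_3>0$. It follows that $\operatorname{Lip}(w_M)=O(1/M)$ and
$$Mw_M(2)\to c_3\,\partial_xp_x(1)\big|_{x=2}=-\frac{c_3}{8\sqrt\pi}\ne0 .$$

Finally, take $B$ and $t$ small. If $|g(y)|\le t$, then either $y$ is near $1$ or $y\ge\sqrt{70\log(1/t)}$. In the first case $\xi$ is near zero, and the slopes differ by a fixed amount. The second case occurs for some $x\in B$ with probability $O(t^{10})$. Thus $\psi(t)=O(t^{10})$ for a suitable $\kappa$. ∎

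### E.3 Example 2

For $x\in I=[-3,3]$, put $\bar f=\max\{0,\max_If\}$. Then
$$\alpha(x)=\bar V(1-\lambda x^2/2,\ 6+\lambda x)+\lambda\,\mathbb E u_+,\qquad u=\big(\bar f-V(f(x))\big)/\lambda .$$
After subtracting $\bar V(1,6)$ and dividing by $\lambda$, the first term converges in $C^2(I)$ as $\lambda\to0$. Its limit is a concave parabola with maximizer
$$x_0=\frac{\mathbb E[\xi V'(1+6\xi)]}{\mathbb EV'(1+6\xi)}\in(0,2).$$
The upper bound follows from $0\le V'\le1$ and $V'\ge1/2$ on $(0,\infty)$.

Next, $u>0$ requires $\xi\ge\xi_\lambda$, where $\xi_\lambda\to\infty$. Indeed, for small $\lambda$ we have $\bar f=0$ when $\xi\le-1$, and $V(y)-y_+$ is bounded away from zero on compact sets. For $\xi\ge3$,
$$u=(3-x)\big(\xi-\tfrac12(3+x)\big)-\lambda^{-1}\mathbb E_{Y_+}\big(Y_+-f(x)\big)_+ .$$
So $\mathbb Eu_+\to0$ uniformly on $I$. For $|x|\le2$ and $\xi\ge3$, we have $u_\xi\ge1$, $|u_x|\le C\xi$ and $|u_{xx}|\le C\xi^2$. Let $\xi_0(x)\ge\xi_\lambda$ be the zero of $u$, and let $\phi$ be the standard normal density. Then, uniformly for $|x|\le2$,
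$$\frac{d^2}{dx^2}\mathbb Eu_+=\int_{\xi_0}^\infty u_{xx}\,\phi\,d\xi+\frac{u_x^2\,\phi}{u_\xi}\bigg|_{\xi=\xi_0}\longrightarrow0 .$$
Hence $\alpha$ has a unique maximizer $x^*$ on $I$ for small $\lambda$, and $x^*\to x_0$.

At $\lambda=0$, starting at $a_\pm$ is best followed by a point of $I$, since $N(1,36)$ has mean and variance at least those of either candidate. The resulting value is $\mathbb E\max\{0,1+6\xi,Y_\pm\}$. This is strictly less than $\bar V(1,6)$, because $g$ takes both signs. By continuity, $x^*$ is the global maximizer for small $\lambda$. The rest of Assumption 1 holds as in Example 1.

The equation $f(x^*)=1$ has a solution $\xi^*=O(\lambda)$. There $a_+$ and $a_-$ are the only optimal second actions. Their gradient differences are $G'(1)\lambda(\xi^*-x^*)$ and $G'(1)(6+\lambda x^*)$, both nonzero, and their simulated rewards differ as before. Assumption 2 follows. ∎
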